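\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ctr}{ctr}
\DeclareMathOperator{\nul}{nul}

\newcommand{\calA}{{\cal A}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbZ}{{\mathbb Z}}

\begin{document}

\title{Marginal equivalence under proper priors and
the conjugacy classes of the nuisance group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In sampling models built on the action of a nuisance group $G$,
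the right Haar prior makes the joint distribution of the data and the
parameter of interest independent of the density generator.
This prior is improper unless $G$ is compact.
We ask when the same exact marginal equivalence can be obtained from
proper priors, which may depend on the generator.
Let $G$ be second countable and locally compact.
A class of generators can be made marginally equivalent only if its
radial distributions satisfy an integrable envelope condition.
If every conjugacy class of $G$ is relatively compact, this condition
is also sufficient.
For every other group, there are two generators which no proper priors
make marginally equivalent.
In particular, the convolution semigroup of probability measures on $G$
satisfies the Ore condition exactly when all conjugacy classes are
relatively compact.
For $v$-spherical distributions, the generators obeying a given bound
on the $p$th absolute moment of the log-radius can all be made
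marginally equivalent if and only if $p>1$.
For the general linear group, which arises in the analysis of affine
shapes, we give a necessary and sufficient condition for finite classes.

\smallskip
\noindent
{\it Key words}:
conjugacy class,
convolution semigroup,
group invariance,
marginal equivalence,
Ore condition,
proper prior,
$v$-spherical distribution.

\smallskip
\noindent
{\it MSC2020}: 62F15, 60B15, 62H10, 43A10.
\end{abstract}

\section{Introduction}

Marginal equivalence is the strongest form of robustness of a Bayesian
analysis to the sampling density.
It means that, once the nuisance parameter is integrated out, several
models give one and the same joint distribution to the data and the
parameter of interest.
They then agree on every prediction and on every posterior statement
about that parameter.
This paper determines when marginal equivalence is attainable with
proper priors in models with a group structure.

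With improper priors the theory is very general.
Osiewalski and Steel \cite{OS57,OSB} showed that the noninformative
prior for a scale parameter eliminates the density generator from
elliptical and $l_q$-spherical models.
Fern\'andez, Osiewalski and Steel \cite{FOS} did the same for
$v$-spherical models.
Kamiya \cite{Kam} replaced the scale by an element of an arbitrary
second countable, locally compact group $G$ carrying a relatively
invariant prior.
No algebraic property of $G$ enters his theorem.

Much less is known for proper priors.
Osiewalski and Steel \cite{OS59} let the prior for the scale depend on
the generator, and found priors under which two particular kinds of
elliptical models reproduce the conjugate normal analysis.
Some results for $v$-spherical models are in Subsection 5.2 of
\cite{FOS}.
Kamiya \cite[Section 6]{Kam} expected that only results of such limited
scope would be available without relative invariance.
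The question matters because the improper theory need not produce a
posterior at all.
For a $v$-spherical model with location $m \in \bbR^n$, it gives the
likelihood $\{v(x-m)\}^{-n}$, which is not integrable near $m=x$.

We work in the framework of \cite{Kam} and, as in \cite{OS59}, allow
the proper prior to depend on the generator.
The answer is a dichotomy (Theorem \ref{th:main}).
Suppose first that every conjugacy class of $G$ is relatively compact.
Then a class of generators can be made marginally equivalent if and
only if it satisfies an envelope condition, which holds for large
nonparametric classes.
If the generators lie below a single integrable function, the ratios of
the priors can even be kept uniformly as close to $1$ as we please.
Suppose next that some conjugacy class is not relatively compact.
Then marginal equivalence already fails for some pair of generators.
The dividing line is thus not amenability, which usually decides
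whether an invariant prior can be imitated by proper ones.
The location--scale group and the triangular groups in dimension at
least two are amenable, and they fall on the negative side.

The problem reduces to finding a common left multiple of a set of
probability measures under convolution.
For two measures this is the Ore condition.
The group ring of a discrete group, if it has no zero divisors,
satisfies this condition exactly when the group is amenable, by
theorems of Tamari and Kielak (see \cite{Bar}).
We find a different class of groups for probability measures.
Conjugacy classes also govern the Choquet--Deny property of countable
groups (Frisch, Hartman, Tamuz and Vahidi Ferdowsi \cite{FHTV}), but
the two properties differ: the discrete Heisenberg group has theirs and
not ours.
On the positive side, the closest result we know is due to Ruzsa and
Sz\'ekely \cite{RS}.
On a commutative group, an integrable function with positive integral
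becomes nonnegative after convolution with a suitable nonzero
nonnegative function.
We have to solve a positivity problem of this kind for infinitely many
measures at once and without commutativity.

Section \ref{sec:models} describes the models and reduces the problem
to a convolution equation.
Section \ref{sec:ME} states the main theorem and constructs the priors,
and Section \ref{sec:failure} proves the converse.
The $v$-spherical distribution serves as a running example.
Section \ref{sec:examples} treats affine shapes, where we find an exact
criterion for finite classes, and then principal component analysis
(PCA) and location--scale models.
Section \ref{sec:remarks} contains some closing comments.

\section{Sampling models}
\label{sec:models}

We first recall the models of \cite[Sections 2 and 3]{Kam}.

Let $H$ and $G$ be second countable, locally compact Hausdorff groups.
They act continuously on locally compact Hausdorff spaces $\calX$ and
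$\calX_* \subseteq \calX$, respectively.
A measure $\lambda$ on $\calX$ is relatively invariant under the two
actions, with multipliers $\chi_H$ and $\chi_G$, and
$\lambda(\calX \setminus h\calX_*)=0$ for $h \in H$.
We are given an equivariant map $r: \calX_* \to G$.
The map $z(x):=r(x)^{-1}x$ has as its range a cross section $\calZ$,
and $x \mapsto (r(x),z(x))$ identifies $\calX_*$ with $G\times\calZ$.
As in \cite{Kam}, we assume that in these coordinates
$\lambda=\chi_G\omega_G \otimes \nu_{\calZ}$, where $\omega_G$ is a left
Haar measure and $\nu_{\calZ}$ is a measure on $\calZ$.

Fix $s:\calZ \to G$ and put $R(x):=r(x)s(z(x))$.
All these maps are measurable.
Fix also compact subgroups $H_0 \subseteq H$ and $G_0 \subseteq G$, with
$R(h_0x)=R(x)$ for $h_0 \in H_0$.
A {\it generator} is a measurable function $f \ge 0$ on $G$ which is
left $G_0$-invariant and satisfies $\int f(R(x))\lambda(dx)=1$.
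We assume that generators exist.
The sampling density is
\begin{equation}
\label{eq:model}
p(x|h,g;f)=\frac{1}{\chi_H(h)\chi_G(g)}\, f(g^{-1}R(h^{-1}x)).
\end{equation}
The coset $[h]=hH_0$ is the parameter of interest, and $[g]=gG_0$ is
the nuisance parameter.
We do not require the parameters to be identifiable.

We need the following facts from Theorem 3.1 of \cite{Kam} and its
proof.
The normalization of $f$ is equivalent to
$\int f\chi_G \, d\omega_G=c$, where $c$ does not depend on $f$.
If $x$ has density \eqref{eq:model} and $y=h^{-1}x$, then $z(y)$ and
$g^{-1}R(y)$ are independent.
The distribution of $z(y)$ does not depend on $(h,g,f)$, and that of
$g^{-1}R(y)$ is
\[
\mu_f:=c^{-1}f\chi_G\,\omega_G.
\]
We call $\mu_f$ the {\it radial distribution} of $f$.
The set $\calR$ of radial distributions consists of all absolutely
continuous, left $G_0$-invariant probability measures on $G$.

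A class $\calF$ of generators is called {\it properly equivalent} if
each $f \in \calF$ can be given a proper prior on $H/H_0 \times G/G_0$
so that the joint distribution of $(x,[h])$ is the same for all $f$.
These priors need not be product measures.

Let $\calP(G)$ be the set of Borel probability measures on $G$.
We write convolution as a product, so that $\alpha\mu$ is the
distribution of $gu$ for independent $g \sim \alpha$ and $u \sim \mu$.
The norm of a measure is its total variation norm, $e$ is the identity
of $G$, $\rho$ is a right Haar measure, and $\omega_K$ is the Haar
probability measure of a compact subgroup $K$.
We call $q \in \calP(G)$ a {\it common multiple} of
$\calM \subseteq \calP(G)$ if for each $\mu \in \calM$ there is
$\alpha_\mu \in \calP(G)$ with $q=\alpha_\mu\mu$.

\begin{lemma}
\label{lem:reduction}
A class $\calF$ is properly equivalent if and only if
$\{\mu_f: f\in\calF\}$ has a common multiple.
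If $q=\alpha_f\mu_f$ for all $f \in \calF$, marginal equivalence holds
for any fixed prior for $[h]$ together with the independent priors
$g \sim \alpha_f$.
The common density of $x$ given $[h]$ is then
\begin{equation}
\label{eq:common}
\frac{c}{\chi_H(h)\chi_G(R(h^{-1}x))}\,
\frac{dq}{d\omega_G}(R(h^{-1}x)).
\end{equation}
\end{lemma}

\begin{proof}
Lift the prior attached to $f$ to $H \times G$, and let $\alpha_f$ be
its marginal on $G$.
The variable $R(h^{-1}x)$ is a function of $(x,[h])$, and its
distribution is $\alpha_f\mu_f$.
This proves necessity.
Conversely, $\alpha_f\mu_f$ has density
$c^{-1}\chi_G(u)\int \chi_G(g)^{-1}f(g^{-1}u)\alpha_f(dg)$ with respect
to $\omega_G(du)$.
Hence integrating \eqref{eq:model} against $\alpha_f$ gives
\eqref{eq:common} for $\lambda$-almost all $x$.
\end{proof}

Two observations will be used repeatedly.

\begin{rem}
\label{rem:simple}
(a) If $\{\gamma_\mu\mu:\mu\in\calM\}$ has a common multiple for some
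$\gamma_\mu \in \calP(G)$, then so does $\calM$.
If $q$ is a common multiple of $\calM$, then so is $\gamma q$ for every
$\gamma \in \calP(G)$.

(b) Let $N$ be a compact normal subgroup, and let a bar denote the
image of a measure in $G/N$.
Every finite measure on $G/N$ has a unique $N$-invariant lift to $G$.
Lifting is linear and preserves order and mass.
If $\alpha$ is the lift of $\bar\alpha$, then $\alpha\mu$ is the lift
of $\bar\alpha\bar\mu$.
Thus $\calM$ has a common multiple if and only if its image in
$\calP(G/N)$ has one.
\end{rem}

\begin{example}
\label{ex:v}
Let $v:\bbR^n\setminus\{0\}\to\bbR_{>0}$ be positively homogeneous of
degree one, with $\{v \le 1\}$ of finite volume.
The $v$-spherical density $\sigma^{-n}f(v(x-m)/\sigma)$ of \cite{FOS}
is \eqref{eq:model} with $H=\bbR^n$, $G=\bbR_{>0}$, $R=v$ and trivial
$H_0$ and $G_0$.
Here $\mu_f$ is the distribution of the radius $v(x-m)/\sigma$, and it
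is proportional to $f(u)u^{n-1}du$.
Since $G$ is commutative, the convolution of finitely many radial
distributions is a common multiple of them.
The issue in this example is therefore which infinite classes are
properly equivalent.
\end{example}

\section{Marginal equivalence under proper priors}
\label{sec:ME}

In this section we state the main theorem and prove its positive part.

Let $V$ be a relatively compact open neighborhood of $e$.
We say that $\calF$ satisfies the {\it envelope condition} if there are
$g_f \in G$, $f \in \calF$, such that
\begin{equation}
\label{eq:envelope}
\int_G \sup_{f\in\calF}\mu_f(g_fVu)\,\rho(du)<\infty.
\end{equation}
The integrand is lower semicontinuous.
The condition does not depend on $V$, because any other choice is
covered by finitely many right translates of $V$.
For a finite measure $F$ and an open set $B$, Fubini's theorem gives
\begin{equation}
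\label{eq:fubini}
\int_G F(Bu)\rho(du)=\rho(B^{-1})F(G).
\end{equation}
So \eqref{eq:envelope} holds if $\mu_f \le F$ for all $f$, and in
particular it holds for finite classes.

\begin{theorem}
\label{th:main}
Every properly equivalent class satisfies the envelope condition.
Moreover, the following are equivalent.
\begin{enumerate}
\item[{\rm (i)}] Every conjugacy class of $G$ is relatively compact.
\item[{\rm (ii)}] Every class satisfying the envelope condition is
properly equivalent.
\item[{\rm (iii)}] Every pair of generators is properly equivalent.
\item[{\rm (iv)}] Every pair of measures in $\calP(G)$ has a common
multiple.
\end{enumerate}
\end{theorem}

The priors for (ii) come from the next theorem, which also shows how
little they need to differ from one another.

\begin{theorem}
\label{th:priors}
Suppose that every conjugacy class of $G$ is relatively compact.
Let $F$ be a finite measure on $G$, and let $0<\epsilon<1$.
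Then there are $\alpha,q\in\calP(G)$ with the following property.
For every $\mu \in \calP(G)$ with $\mu \le F$, there is
$\alpha_\mu\in\calP(G)$ such that
\[
\alpha_\mu\mu=q,
\qquad
(1-\epsilon)\alpha\le\alpha_\mu\le(1+\epsilon)\alpha.
\]
The measure $\alpha$ can be taken to have a strictly positive density.
\end{theorem}

We prepare two lemmas.
The first rests on the structure theorem of Robertson and Liukkonen
(\cite{Liu}; see also \cite{Pal}): if every conjugacy class of $G$ is
relatively compact, then the quotient of $G$ by some compact normal
subgroup is $\bbR^a\times D$, where $D$ is a discrete group with finite
conjugacy classes.
The second lemma is the familiar device from Wiener's local inversion
theorem (see \cite[Section 2.6]{Rud}).

\begin{lemma}
\label{lem:central}
Suppose that every conjugacy class of $G$ is relatively compact, and
let $C\subseteq G$ be compact.
There is a compact normal subgroup $N$ such that the image of $C$ in
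$G/N$ lies in a closed central subgroup isomorphic to
$\bbR^a\times\bbZ^b$ for some $a,b\ge 0$.
\end{lemma}

\begin{proof}
We may assume $G=\bbR^a\times D$.
The conjugates of the projection of $C$ to $D$ form a finite set $S$.
The set $\{u^{-1}g^{-1}ug: u\in S,\ g\in D\}$ is contained in $S^{-1}S$,
so it is finite, and it is invariant under conjugation.
Its elements have finite order by Neumann's theorem on groups with
finite conjugacy classes.
By Dietzmann's lemma they generate a finite normal subgroup
(see \cite[Section 14.5]{Rob} for both results).
Modulo this subgroup, $S$ generates a finitely generated central
subgroup.
It remains to factor out the finite torsion part of the latter.
\end{proof}

\begin{lemma}
\label{lem:wiener}
Let $C$ be a compact subset of $\bbR^a\times\bbZ^b$ and let $\eta>0$.
There are a probability measure $w$ and a finite signed measure
$\tilde w$ on this group such that $w\tilde w=w$ and
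$\|\tilde w\delta_u-\tilde w\|\le\eta$ for all $u\in C$.
\end{lemma}

\begin{proof}
Put $d=a+b$.
Take a Schwartz probability density $\phi$ on $\bbR^d$ whose Fourier
transform $\hat\phi$ vanishes outside $[-1,1]^d$.
Take a real Schwartz function $\psi$ such that $\hat\psi$ equals $1$ on
$[-1,1]^d$ and vanishes outside $[-2,2]^d$.
For $L\ge 1$, let $w$ and $\tilde w$ have densities $L^{-d}\phi(\cdot/L)$
and $L^{-d}\psi(\cdot/L)$ with respect to the product of Lebesgue and
counting measure.
By Poisson summation, their Fourier transforms at
$\theta\in\bbR^a\times[-\pi,\pi]^b$ are $\hat\phi(L\theta)$ and
$\hat\psi(L\theta)$.
Hence $w$ has mass one and $w\tilde w=w$.
By the mean value theorem, $\|\tilde w\delta_u-\tilde w\|=O(1/L)$
uniformly in $u\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:priors}]
Put $t=\epsilon/(1+\epsilon)$ and $\eta=t/4$.
Choose a compact set $C$ with $F(G\setminus C)\le\eta$.
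By Lemma \ref{lem:central} and Remark \ref{rem:simple}(b), we may assume
that $C$ lies in a closed central subgroup $\bbR^a\times\bbZ^b$.
By Lemma \ref{lem:wiener}, there are $w$ and $\tilde w$ on this subgroup
with $w\tilde w=w$ and
$\int_C\|\tilde w\delta_u-\tilde w\|F(du)\le\eta$.
Note that $w$ commutes with every finite measure on $G$.

For a probability measure $\mu\le F$, define the signed measure
\[
\zeta_\mu:=\mu(G\setminus C)\,\delta_e-\mu|_{G\setminus C}
-\int_C(\tilde w\delta_u-\tilde w)\,\mu(du).
\]
It has total mass zero.
Since $w\int_C(\tilde w\delta_u-\tilde w)\mu(du)=w\,\mu|_C-\mu(C)w$, we
have
\begin{equation}
\label{eq:local}
w\mu=w(\delta_e-\zeta_\mu).
\end{equation}
All the $\zeta_\mu$ are bounded by a single small measure:
\[
|\zeta_\mu|\le\zeta:=\eta\delta_e+F|_{G\setminus C}
+\int_C|\tilde w\delta_u-\tilde w|\,F(du),
\qquad \|\zeta\|\le3\eta<t.
\]

Let $\beta$ be the probability measure proportional to
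$\sum_{n\ge0}t^{-n}\zeta^n$, where $\zeta^0=\delta_e$.
Then $\beta\zeta\le t\beta$.
Put $\beta_\mu:=\sum_{n\ge0}\beta\zeta_\mu^n$.
This measure has mass one, and
\[
|\beta_\mu-\beta|\le\sum_{n\ge1}\beta\zeta^n
\le\sum_{n\ge1}t^n\beta=\epsilon\beta.
\]
In particular $\beta_\mu\in\calP(G)$.
Since $\beta_\mu(\delta_e-\zeta_\mu)=\beta$, equation \eqref{eq:local}
gives
\[
(w\beta_\mu)\mu=\beta_\mu w\mu
=w\beta_\mu(\delta_e-\zeta_\mu)=w\beta.
\]
Finally, take any $\gamma\in\calP(G)$ with a strictly positive density,
and put $\alpha_\mu:=\gamma w\beta_\mu$ and $\alpha:=q:=\gamma w\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, except
{\rm (iv)}$\Rightarrow${\rm (i)}]
Suppose $q=\alpha_f\mu_f$ for all $f\in\calF$.
We center the factors as in the usual proof of shift compactness
\cite[Chapter III]{Par}.
Choose a compact $C$ with $q(C)>1/2$.
As $q(C)=\int\alpha_f(Cg^{-1})\mu_f(dg)$, there is $g_f$ with
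$\alpha_f(Cg_f^{-1})>1/2$.
Therefore
\[
q(CVu)\ge\alpha_f(Cg_f^{-1})\,\mu_f(g_fVu)\ge\tfrac12\,\mu_f(g_fVu).
\]
The left-hand side is $\rho$-integrable by \eqref{eq:fubini}.
This proves the envelope condition.

Assume (i) and \eqref{eq:envelope}.
Let $\kappa\in\calP(G)$ have a bounded $\rho$-density $k$ vanishing
outside $V^{-1}$.
The $\rho$-density of $\kappa\delta_{g_f^{-1}}\mu_f$ at $u$ is at most
$\|k\|_\infty\,\mu_f(g_fVu)$.
So these measures lie below one finite measure.
Theorem \ref{th:priors}, Remark \ref{rem:simple}(a) and Lemma
\ref{lem:reduction} now give (ii).

Clearly (ii) implies (iii).
For $\mu,\nu\in\calP(G)$, the measures $\omega_{G_0}\kappa\mu$ and
$\omega_{G_0}\kappa\nu$ belong to $\calR$.
Hence (iii) implies (iv), again by Remark \ref{rem:simple}(a).
\end{proof}

\begin{rem}
The analysis under the Haar prior is recovered as a limit.
Under (i) the group is unimodular, by the structure theorem.
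Let $q$ be a common multiple, let compact sets $C_n$ increase to $G$,
and let $\gamma_n$ be the normalized restriction of $\omega_G$ to $C_n$.
Then $\gamma_nq$ is a common multiple, and $\omega_G(C_n)$ times its
density increases to $1$.
Up to constants, \eqref{eq:common} therefore increases to the kernel
$1/\{\chi_H(h)\chi_G(R(h^{-1}x))\}$ of \cite[Theorem 4.1]{Kam}.
Whenever that kernel yields a proper posterior, the common posteriors
converge to it in total variation.
\end{rem}

\begin{example}
\label{ex:v-ME}
{\bf (Continuing Example \ref{ex:v}.)}
Let $U_f$ be the logarithm of a radius with distribution $\mu_f$.
By Theorem \ref{th:main}, a class of $v$-spherical generators is
properly equivalent if and only if there are real numbers $b_f$ with
\begin{equation}
\label{eq:sum}
\sum_{j\in\bbZ}\ \sup_{f\in\calF}\Pr(j\le U_f-b_f<j+1)<\infty.
\end{equation}
Fix $p,B>0$ and consider the class of all generators with
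${\rm E}|U_f|^p\le B$.
{\it This class is properly equivalent if and only if $p>1$.}

For $p>1$, take $b_f=0$; the $j$th term of \eqref{eq:sum} is
$O(|j|^{-p})$ by Markov's inequality.
For $p\le1$, choose $0<\theta<1/2$ with $\theta^p+2\theta\le B$.
For each integer $i\ge1$, the class contains a generator $f_i$ whose
log-radius is uniform on $[0,\theta]$ with probability $1-\theta/i$ and
uniform on $[i,i+\theta]$ otherwise.
If the $b_{f_i}$ are unbounded, infinitely many terms of \eqref{eq:sum}
are at least $1/4$.
If they are bounded, then for each $i$ some term with $|j-i|$ bounded
is at least $\theta/(2i)$.
In both cases the series diverges.
\end{example}

\section{Failure of marginal equivalence}
\label{sec:failure}

In this section we prove (iv)$\Rightarrow$(i) in Theorem \ref{th:main}.
A subset of $G$ is called {\it invariant} if it is invariant under
conjugation.
The argument depends on whether $e$ has a compact invariant
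neighborhood.
If it has none, then almost no generator, in the sense of Baire
category, is equivalent to a given one.
Note that $\calR$ is complete in the total variation norm.

\begin{theorem}
\label{th:meagre}
Suppose that $e$ has no compact invariant neighborhood.
Then for every $\mu\in\calR$, the set of $\nu\in\calR$ which have a
common multiple with $\mu$ is meager in $\calR$.
\end{theorem}

\begin{proof}
Let compact sets $C_n$ increase to $G$.
Let $\calR_n$ consist of those $\nu\in\calR$ for which
$\alpha\mu=\beta\nu$ for some $\alpha,\beta\in\calP(G)$ with
$\beta(C_n)\ge0.9$.
It suffices to show that $\calR_n$ is nowhere dense.
Suppose instead that its closure contains the closed ball in $\calR$ of
radius $2\epsilon$ about $\nu$, where $0<\epsilon<1$.
Choose a compact $C'$ with $\nu(C')\ge0.9$ and put $B=C_nC'$.
By absolute continuity, there is a neighborhood $U$ of $e$ such that
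\[
\|\mu\delta_u-\mu\|<\epsilon/4,\qquad
\|\nu\delta_u-\nu\|<\epsilon/4\qquad(u\in U).
\]

Let $g\in G$ and $u\in U$.
The measure $(1-\epsilon)\nu+\epsilon\nu\delta_g$ lies in the ball.
So there are $\alpha,\beta\in\calP(G)$ with $\beta(C_n)\ge0.9$ and
\[
\|\epsilon\beta\nu\delta_g+(1-\epsilon)\beta\nu-\alpha\mu\|<\epsilon/4.
\]
Multiplying on the right by $\delta_u-\delta_e$, we obtain
\[
\epsilon\|\beta\nu\delta_{gu}-\beta\nu\delta_g\|
<\epsilon/2+\epsilon/4+\epsilon/4.
\]
Thus $\|\beta\nu\delta_{u'}-\beta\nu\|<1$ for $u'=gug^{-1}$.
On the other hand, $\beta\nu(B)\ge0.81$.
If $B$ and $Bu'$ were disjoint, this norm would be at least
$2(0.81-0.19)>1$.
Hence $gUg^{-1}\subseteq B^{-1}B$ for all $g\in G$.
The closure of $\bigcup_g gUg^{-1}$ is then a compact invariant
neighborhood of $e$, a contradiction.
\end{proof}

This argument says nothing about discrete groups, for instance.
The remaining case needs a different idea.

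\begin{theorem}
\label{th:SIN}
Suppose that the invariant neighborhoods of $e$ form a neighborhood
base, and that some conjugacy class is not relatively compact.
Then there are two measures in $\calP(G)$ with no common multiple.
\end{theorem}

For a finite complex measure $\mu$ on any of our groups, define an
operator on $L^2=L^2(G,\rho)$ by
\[
(T_\mu\phi)(u):=\int\phi(ug^{-1})\mu(dg),
\qquad T_g:=T_{\delta_g}.
\]
Each $T_g$ is unitary, $\|T_\mu\|\le\|\mu\|$ and $T_{\mu\nu}=T_\nu T_\mu$.
If $\kappa$ has $\rho$-density $k$, then $\kappa\mu$ has $\rho$-density
$T_\mu k$.
Also, $T_g\to0$ weakly as $g$ leaves every compact set.
We shall find $\mu$ such that $T_\mu$ has a small range, and then
$\xi\in\calP(G)$ such that $T_\xi$ moves this range entirely off itself.

Under the hypothesis of Theorem \ref{th:SIN}, $G$ is unimodular and the
von Neumann algebra $\calA$ generated by the $T_g$ has a faithful normal
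tracial state $\tau$.
To recall why, let $\phi_n$ be the $L^2$-normalized indicators of a
countable base of compact invariant neighborhoods, and put
$\tau(T)=\sum_{n\ge1}2^{-n}\langle T\phi_n,\phi_n\rangle$.
This is a trace because $\tau(T_g)$ is constant on conjugacy classes.
It is faithful because $\calA$ commutes with left translations and the
left translates of the $\phi_n$ span a dense subspace.

Write $\|T\|_\tau=\tau(T^*T)^{1/2}$.
For a closed subspace $L$ whose projection $Q$ lies in $\calA$, write
$\dim L=\tau(Q)$.
Given a projection $P\in\calA$, put
\[
N(T):=\{\phi\in PL^2:(1-P)T\phi=0\},
\qquad
\nul(T):=\dim N(T)\qquad(T\in\calA).
\]
The next lemma extends two elementary facts about the rank of matrices.
Arguments like that for (b) are known in the theory of von Neumann rank
functions; compare \cite{Jai}.

\begin{lemma}
\label{lem:nullity}
{\rm (a)} The function $\nul$ is upper semicontinuous for
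$\|\cdot\|_\tau$.

{\rm (b)} For $S,T\in\calA$, we have $\nul(S+tT)\le\nul(T)$ for all but
countably many $t\in\bbC$.
\end{lemma}

\begin{proof}
(a) Let $\|S_j-T\|_\tau\to0$, let $Q_j$ be the projection onto $N(S_j)$,
and put $B=PT^*(1-P)TP$.
Then
\[
\tau(Q_jBQ_j)=\|(1-P)(T-S_j)Q_j\|_\tau^2\to0.
\]
For $\delta>0$ we have $P\le P1_{[0,\delta]}(B)+B/\delta$.
As $Q_j\le P$, it follows that
$\limsup_j\tau(Q_j)\le\tau(P1_{[0,\delta]}(B))$.
The right-hand side tends to $\nul(T)$ as $\delta\to0$.

(b) Let $L$ be the orthogonal complement of $N(T)$ in $PL^2$, and put
$L_t=L\cap N(S+tT)$.
The dimension formula for two subspaces of $PL^2$ gives
\[
\dim L_t\ge\nul(S+tT)-\nul(T).
\]
Let $t_1,\ldots,t_n$ be distinct, and suppose $\sum_j\psi_j=0$ with
$\psi_j\in L_{t_j}$.
Applying $(1-P)S$ gives $(1-P)T\sum_jt_j\psi_j=0$.
Since $(1-P)T$ is injective on $L$, we get $\sum_jt_j\psi_j=0$.
By repetition, $\sum_jt_j^i\psi_j=0$ for all $i\ge0$, so every $\psi_j$
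is zero.

Let $Q_j$ be the projection onto $L_{t_j}$.
Consider the $n\times n$ matrix over $\calA$ with first row
$(Q_1,\ldots,Q_n)$ and all other rows zero.
We have just shown that the projection onto the orthogonal complement
of its kernel is $\diag(Q_1,\ldots,Q_n)$.
By the polar decomposition, this is equivalent to the range projection,
which lies below $\diag(1,0,\ldots,0)$.
Hence $\sum_j\dim L_{t_j}\le1$.
So $\dim L_t>0$ for at most countably many $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:SIN}]
We use the center-valued trace $\ctr$ of $\calA$.
It is a normal positive map onto the center, it is invariant under
unitary conjugation, and two projections with the same image are
equivalent \cite[Sections 8.2 and 8.4]{KR}.

{\it Step 1: a measure with small range.}
Let $a$ have a conjugacy class which is not relatively compact.
The integers $n$ for which the class of $a^n$ is relatively compact form
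a proper subgroup of $\bbZ$.
This subgroup lies in $l\bbZ$ for some $l\ge2$.
Put $A=T_a$.
If $n\notin l\bbZ$, a sequence of unitary conjugates of $A^n$ in $\calA$
tends weakly to zero, so $\ctr(A^n)=0$.

For a normal state $\sigma$ of the center, the measure
$I\mapsto\sigma(\ctr(1_I(A)))$ on the unit circle thus has vanishing
Fourier coefficients outside $l\bbZ$.
It is therefore invariant under rotation by $2\pi/l$.
Let $P$ and $P'$ be the spectral projections of $A$ for the arc
$\{e^{i\theta}:|\theta|<\pi/l\}$ and for its rotation by $2\pi/l$.
Then $PP'=0$ and $\ctr(P)=\ctr(P')$.
So there is $W\in\calA$ with $W^*W=P$ and $WW^*=P'\le1-P$.
With $\nul$ defined from this $P$, we have $\nul(W)=0$.

The function $\max(1-l|\theta|/\pi,0)$ on $[-\pi,\pi]$ has nonnegative
Fourier coefficients $c_n$ with sum one.
Put $\mu=\sum_nc_n\delta_{a^n}\in\calP(G)$.
Then $T_\mu=\sum_nc_nA^n$ has its range in $PL^2$.

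{\it Step 2: there is $\xi\in\calP(G)$ with $\nul(T_\xi)=0$.}
For $\delta>0$, let $O_\delta=\{\xi\in\calP(G):\nul(T_\xi)<\delta\}$.
This set is open in the total variation norm by Lemma
\ref{lem:nullity}(a).
We show that it is dense.
Note that $\nul$ is unchanged by nonzero scalar factors.

The span of the $T_g$ is $\|\cdot\|_\tau$-dense in $\calA$.
Approximating $W$, we find finitely supported real measures
$\eta_1,\eta_2$ with $\nul(T_{\eta_1+i\eta_2})<\delta$.
For real $t'$ and $t=1/(t'-i)$,
\[
T_{\eta_2}+tT_{\eta_1+i\eta_2}=tT_{\eta_1+t'\eta_2}.
\]
So Lemma \ref{lem:nullity}(b) gives a real measure $\eta=\eta_1+t'\eta_2$
with $\nul(T_\eta)<\delta$.
By the same lemma, for some $0<t<1$ the nonnegative measure
$\eta'=|\eta|+t\eta$ has $\nul(T_{\eta'})<\delta$.
Given $\xi\in\calP(G)$, a third application gives arbitrarily small
$t>0$ with $\nul(T_{\xi+t\eta'})<\delta$.
Normalizing $\xi+t\eta'$, we see that $O_\delta$ is dense.
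By Baire's theorem, there is $\xi\in\bigcap_nO_{1/n}$.
Since $\tau$ is faithful, $N(T_\xi)=\{0\}$.

{\it Step 3: $\mu$ and $\mu\xi$ have no common multiple.}
Suppose $\alpha\mu=\beta\mu\xi$ with $\alpha,\beta\in\calP(G)$.
Take a probability density $k\in L^2$ and put $\phi=T_\mu T_\beta k$.
Then $\phi\in PL^2$ and $T_\xi\phi=T_\mu T_\alpha k\in PL^2$.
Hence $\phi\in N(T_\xi)=\{0\}$.
This is impossible, because $\phi$ is a probability density.
\end{proof}

\begin{proof}[Proof of {\rm (iv)}$\Rightarrow${\rm (i)} in Theorem
\ref{th:main}]
Assume (iv).
By Theorem \ref{th:meagre} and Baire's theorem, $e$ has a compact
invariant neighborhood.
By a theorem of Iwasawa (\cite{Iwa}; see also \cite{Pal}), such a group
has a compact normal subgroup $N$ for which the identity of $G/N$ has a
base of invariant neighborhoods.
Property (iv) passes to $G/N$ by Remark \ref{rem:simple}(b).
By Theorem \ref{th:SIN}, every conjugacy class of $G/N$ is relatively
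compact.
Since $N$ is compact, the same is true of $G$.
\end{proof}

The pairs obtained above are not explicit and may have heavy tails.
For the location--scale group, and for the triangular and general linear
groups in dimension at least two, the next theorem gives an explicit
failure of (ii) with tails as light as we wish.
In these groups one takes $a$ to be a translation or a unipotent
matrix, and $b$ to be a dilation or a diagonal matrix which expands it.

\begin{theorem}
\label{th:explicit}
Suppose that $a,b\in G$ and that $\{b^nab^{-n}:n\ge0\}$ is not
relatively compact.
Let $\mu_0\in\calR$ be arbitrary.
Consider the radial distributions $\mu_0\gamma$, where $\gamma$ ranges
over the probability measures on
$\{a^{-1},e,a,a^{-1}b,b,ab\}$.
The corresponding class satisfies the envelope condition but is not
properly equivalent.
\end{theorem}

\begin{proof}
These measures lie below the sum of six right translates of $\mu_0$,
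so the envelope condition holds.
Suppose that $q$ is a common multiple.
Take a probability density $k\in L^2$, and put $\phi=T_qk$ and
$B=T_a+T_a^{-1}$.
For $0\le t\le1/2$, put $\phi_t=(1+tT_b)^{-1}\phi$.

Let $0\le t'\le2$ and take $\gamma$ proportional to
$(\delta_{a^{-1}}+t'\delta_e+\delta_a)(\delta_e+t\delta_b)$.
Since $q$ is a multiple of $\gamma$, we have $\phi_t=(B+t')\psi$ for some
$\psi$ with $\|\psi\|_2\le\|k\|_2$.
The spectral measure $\sigma_t$ of $\phi_t$ for the self-adjoint
operator $B$ therefore has no atom at $-t'$ and satisfies
\[
\int(\theta+t')^{-2}\sigma_t(d\theta)\le\|k\|_2^2.
\]
Integrating over $0\le t'\le2$ shows that $\sigma_t([-2,0])=0$, that is,
$1_{[-2,0]}(B)\phi_t=0$.
Expanding in powers of $t$, we get $1_{[-2,0]}(B)T_b^n\phi=0$ for all
$n\ge0$.

Now $\theta^2\le2\theta$ on $[0,2]$, and $\phi\ge0$.
Hence
\[
2\|\phi\|_2^2\le\|BT_b^n\phi\|_2^2
\le2\langle BT_b^n\phi,T_b^n\phi\rangle
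=4\langle T_{b^nab^{-n}}\phi,\phi\rangle.
\]
The right-hand side tends to zero along a subsequence, although
$\phi\ne0$.
\end{proof}

\section{Examples}
\label{sec:examples}

We now turn to affine shapes and PCA, the two further examples of
\cite{Kam}, and to a location--scale model.

\subsection{Affine shapes}

In the model for affine shapes of \cite[Subsection 5.1]{Kam}, the
observation is an $n\times k$ matrix $Y$ and the parameter of interest
is its location.
The nuisance group is $G={\rm GL}_k$, with $G_0=K:={\rm O}_k$, and
$R(Y)R(Y)^T=Y^T\Sigma_0^{-1}Y$ for a known matrix $\Sigma_0$.
The generators used there, among them the normal one, are
{\it bi-invariant}, that is, invariant under $K$ on both sides.
The general model \eqref{eq:model} requires only left invariance.

Let $k\ge2$.
Then some pairs of generators are not properly equivalent, by Theorem
\ref{th:main}.
We can say exactly which ones.
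For $\mu\in\calR$, put $\mu^\natural:=\mu\omega_K$.

\begin{theorem}
\label{th:GL}
Let $G={\rm GL}_k$ and $G_0={\rm O}_k$, $k\ge2$.
Consider a finite class with radial distributions $\mu_1,\ldots,\mu_l$,
and put $\zeta_{ij}:=\mu_j^\natural\mu_i-\mu_i^\natural\mu_j$.
\begin{enumerate}
\item[{\rm (a)}] The class is properly equivalent if and only if there
is a probability measure $w$ on the positive scalar matrices such that
$w\zeta_{ij}=0$ for all $i,j$.
One may then take the priors
$\alpha_i=w\prod_{j\ne i}\mu_j^\natural$.
\item[{\rm (b)}] Suppose that $\int|\det E|^p\mu_i(dE)<\infty$ for some
$p>0$ and all $i$.
Then the class is properly equivalent if and only if all $\zeta_{ij}$
vanish.
In particular, a generator with such a moment is properly equivalent to
the normal generator if and only if its radial distribution is
bi-invariant.
\end{enumerate}
\end{theorem}

We use some standard facts.
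Bi-invariant finite measures on ${\rm GL}_k$ commute.
Let $G_1=\{E:|\det E|=1\}$, and let $\varphi_\theta$,
$\theta\in\bbC^{k-1}$, be the spherical functions of the symmetric space
$K\backslash G_1$.
They are entire in $\theta$.
They are bounded by $1$ on a closed convex tube which contains
$\bbR^{k-1}$ in its interior and contains a point with
$\varphi_\theta\equiv1$ \cite[Chapter IV, Theorem 8.1]{Hel1}.
For a finite complex bi-invariant measure $\beta$ on $G_1$, put
$\hat\beta(\theta)=\int\varphi_\theta\,d\beta$.
This transform takes convolutions to products.
By the Plancherel theorem \cite[Chapter III, Section 1]{Hel2}, left
convolution by $\beta$ on $L^2(K\backslash G_1)$ is unitarily equivalent
to multiplication by $\hat\beta$ on a space of vector-valued functions
of real $\theta$, square integrable for an absolutely continuous
measure.

\begin{lemma}
\label{lem:cancel}
Let $\alpha\in\calP({\rm GL}_k)$ be bi-invariant, and let $\zeta$ be a
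left $K$-invariant finite signed measure with $\alpha\zeta=0$.
There is $\delta>0$ such that $w\zeta=0$ whenever $w$ is the
distribution of $e^UI_k$ and the characteristic function of $U$ vanishes
outside $(-\delta,\delta)$.
If $\int|\det E|^p|\zeta|(dE)<\infty$ for some $p>0$, then $\zeta=0$.
\end{lemma}

\begin{proof}
First let $\beta$ be a finite complex bi-invariant measure on $G_1$ with
$\beta(G_1)\ne0$.
Then $\hat\beta$ is continuous on the tube, holomorphic in its interior
and not identically zero.
Hence
\begin{equation}
\label{eq:nonzero}
\hat\beta(\theta)\ne0\quad\text{for almost all }\theta\in\bbR^{k-1},
\end{equation}
and convolution by $\beta$ is injective on $L^2(K\backslash G_1)$.
It is also injective on left $K$-invariant finite complex measures
$\eta$.
Indeed, suppose $\beta\eta=0$, and let $\kappa$ be a bi-invariant
probability measure with a bounded density.
Then $\kappa\eta$ has a density in $L^2(K\backslash G_1)$ and
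$\beta\kappa\eta=\kappa\beta\eta=0$, so $\kappa\eta=0$.
Letting $\kappa\to\omega_K$ weakly gives $\eta=0$.

Now write $E=e^uE_1$ with $u\in\bbR$ and $E_1\in G_1$.
For a finite measure $\eta$ on ${\rm GL}_k$, let $\eta_t$ be the image
of $e^{itu}\eta$ in $G_1$.
The map $\eta\mapsto\eta_t$ preserves convolution, and the $\eta_t$,
$t\in\bbR$, determine $\eta$.
Choose $\delta$ so that $\alpha_t(G_1)\ne0$ for $|t|<\delta$.
From $\alpha_t\zeta_t=0$ we get $\zeta_t=0$ for $|t|<\delta$.
Hence $(w\zeta)_t=0$ for all $t$, and $w\zeta=0$.

Under the moment condition, for each Borel set $B\subseteq G_1$ the
function $t\mapsto\zeta_t(B)$ extends continuously to the strip
$-kp\le{\rm Im}\,t\le0$ and is holomorphic inside.
It vanishes on a boundary interval, and so it vanishes identically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:GL}]
Suppose $\alpha_i\mu_i=q$ for all $i$.
Replacing $\alpha_i$ by $\omega_K\alpha_i\omega_K$ and $q$ by
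$\omega_Kq$, we may assume that the $\alpha_i$ are bi-invariant.
Then $\alpha_i\mu_i^\natural=q\omega_K$, and by commutativity
\[
\alpha_i\alpha_j\zeta_{ij}
=(\alpha_j\mu_j^\natural)(\alpha_i\mu_i)
-(\alpha_i\mu_i^\natural)(\alpha_j\mu_j)=0.
\]
Lemma \ref{lem:cancel} gives one $w$ with $w\zeta_{ij}=0$ for all $i,j$.
Conversely, for such a $w$ and the priors stated in (a), the difference
$\alpha_i\mu_i-\alpha_j\mu_j$ is a left multiple of $w\zeta_{ij}$ and so
is zero.

The moment condition in (b) passes to $\zeta_{ij}$, because the
determinant is multiplicative.
Lemma \ref{lem:cancel} then gives $\zeta_{ij}=0$.
If $\mu_2$ is the normal radial distribution, then
$\zeta_{12}=\mu_2(\mu_1-\mu_1^\natural)$.
By the same lemma, this vanishes if and only if $\mu_1=\mu_1^\natural$.
\end{proof}

Thus bi-invariance, which is not needed for marginal equivalence under
the Haar prior, is exactly what is needed to match the normal model
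with proper priors, given the moment condition.

\begin{rem}
Finite bi-invariant classes are properly equivalent, but for infinite
ones the envelope condition does not suffice.
Let $\nu$ be the normal radial distribution, take $E\in G_1\setminus K$,
and put $\beta=\frac12\omega_K(\delta_E+\delta_{E^{-1}})\omega_K$.
Then the contaminated normal distributions $(1-t)\nu+t\beta\nu$,
$0\le t\le1$, have no common multiple.

To see this, note that $\hat\beta$ is real on $\bbR^{k-1}$.
For the indicator $\phi$ of a small bi-invariant neighborhood of $K$ in
$G_1$, we have $\langle\beta\phi,\phi\rangle=0$ and $\beta\phi\ne0$.
So convolution by $\beta$ is not positive semidefinite, and
$\hat\beta<0$ on a nonempty open subset of $\bbR^{k-1}$.
At each point of this set, $1-t+t\hat\beta$ vanishes for some $t$.
Given a common multiple, we can make it and the priors bi-invariant as
above, and project to $G_1$.
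Its transform then vanishes on this open set, contrary to
\eqref{eq:nonzero}.
\end{rem}

Infinite classes are nevertheless available among the generators which
are functions of $\tr(EE^T)$, the usual elliptical case.
In polar coordinates, their radial distributions have the form
$\sigma_f\nu_0$.
Here $\nu_0$ is fixed, and $\sigma_f$ is the distribution of the scalar
matrix $\{\tr(EE^T)\}^{1/2}I_k$.
Such a class is therefore properly equivalent whenever these scalar
radii satisfy \eqref{eq:sum}.

\subsection{PCA with unknown eigenvalues}

Let $X$ be an $n\times k$ matrix.
Let $P\in H={\rm O}_k$ act by $X\mapsto XP^T$, and let
$g\in G=\bbR_{>0}^k$ act by $X\mapsto X\diag(g)$ on the matrices with no
zero column.
Take $R(X)=r(X)$ to be the vector of column lengths, $H_0$ to be the
group of diagonal sign matrices, and $G_0$ to be trivial.
For the normal generator, the rows of $X$ are independent with
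covariance matrix $P\diag(g)^2P^T$.
So the principal axes are of interest and all the eigenvalues are
nuisance parameters.

Since $G$ is commutative, the envelope condition is necessary and
sufficient.
Let $U_f\in\bbR^k$ be the coordinatewise logarithm of a vector with
distribution $\mu_f$.
By Markov's inequality, the class of all generators with
${\rm E}\|U_f\|^p\le B$ is properly equivalent whenever $p>k$.

\subsection{Location and scale}

Let $G$ be the group of maps $x\mapsto m+\sigma x$, $\sigma\ne0$, acting
on pairs $(x_1,x_2)$ of distinct reals, and let $H$ and $G_0$ be
trivial.
The action is simply transitive, so every location--scale model for two
observations with a joint density has the form \eqref{eq:model}.
Under the right Haar prior, all these models have the same marginal
density, proportional to $1/|x_1-x_2|$
(Berger, Pericchi and Varshavsky \cite{BPV}).

With proper priors, Theorems \ref{th:meagre} and \ref{th:explicit} both
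apply.
The failure is visible in the most familiar pair:
{\it two independent normal observations and two independent Cauchy
observations are not properly equivalent.}
Indeed, put
\[
x(\theta):=\tfrac12(1+\theta)x_1+\tfrac12(1-\theta)x_2,
\qquad0\le\theta\le1.
\]
In the Cauchy model, the distribution of $x(\theta)$ does not depend on
$\theta$, whatever the prior.
In the normal model with prior $\alpha$, its characteristic function at
$t$ is
\[
\int\exp(imt-u\sigma^2t^2/4)\,\alpha(dm,d\sigma),
\qquad u=1+\theta^2.
\]
For $t\ne0$, this is analytic in $u>0$ and tends to zero as
$u\to\infty$.
If it were constant on $1\le u\le2$, it would vanish for all $t\ne0$.
No characteristic function does so.

\section{Concluding remarks}
\label{sec:remarks}

When all conjugacy classes of the nuisance group are relatively
compact, proper priors support a theory of marginal equivalence almost
as general as the invariant one.
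The only price is the envelope condition, together with a dependence of
the prior on the generator.
For all other groups, the restriction anticipated in \cite{Kam} is real
and already occurs for two generators.

Two questions are left open.
Our construction chooses the common marginal distribution, so it does
not describe the generators compatible with a prescribed one, such as
the conjugate normal marginal of \cite{OS59}.
And on the negative side of the dichotomy, we have a criterion for
individual pairs only for ${\rm GL}_k$ with $G_0={\rm O}_k$.
It would be useful to have one for the location--scale group.

\end{document}
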